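\documentclass[reqno]{amsart}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cW}{\mathcal W}
\newcommand{\cU}{\mathcal U}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cI}{\mathcal I}
\newcommand{\cG}{\mathcal G}
\newcommand{\full}{\mathrm{full}}
\newcommand{\CF}{\mathrm{CF}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\sgn}{\operatorname{sgn}}

\title[Which WATEs have a one-step TMLE?]{Which weighted average treatment effects have a one-step TMLE?}
\author{Claude}
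\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the weight functions $\lambda$ for which a weighted average treatment effect can be estimated by one-step targeted maximum likelihood. For differences of convex functions, we show that the universal least favorable path exists for all time, from every starting point, if and only if $\lambda$ passes an explicit integral test. The path then visits every value in $(-1,1)$ exactly once. The proof rests on a conservation law for the targeting dynamics. For kinked weights such as the matching weight, the path is the limit of the paths of smoothed weights, and this limit has memory. When the propensity score has a bounded density and is estimated at rate $o_p(n^{-1/4})$ in $L^p$, the global maximizer of the likelihood along the path is efficient provided $\lambda''$ is locally in $L^{p/(p-2)}$, or is a measure if $p=\infty$. For every other weight, no estimator is uniformly $\sqrt n$-consistent under the same hypotheses.
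\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

A targeted maximum likelihood estimator (TMLE) removes the first-order bias of a plug-in estimator by maximizing the likelihood over a small model through an initial fit \cite{vdLR}. In the one-step version of van der Laan and Gruber \cite{vdLG}, that model is a single curve, the universal least favorable path, whose score is everywhere the efficient influence function (EIF). The curve is specified by a nonlinear differential equation. Whether the estimator is defined at all is therefore a question about dynamics.

Weighted average treatment effects (WATEs) are a natural family in which to ask this question. They average the conditional treatment effect against a function $\lambda$ of the propensity score. The weights in common use range from the smooth overlap weight \cite{LMZ}, through the kinked matching and trapezoidal weights \cite{LG,MLG}, to the discontinuous trimming weight \cite{CHIM}. The targeting equation involves the derivative of $\lambda$, so it is discontinuous at a kink. It also divides by the total weight of the target population, which changes along the path and could conceivably reach zero.

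Liu, Lopatto, and Malenica \cite{LLM} analyzed this equation for weights that are $C^3$ and bounded away from zero on the relevant range. They constructed the path on a short time interval, located a root of the score there under a set of local bracketing conditions, and proved efficiency. Wang, Liu, and Yang \cite{WLY} proved efficiency of an estimating-equation estimator when $\lambda'$ is Lipschitz. Both papers list the matching, trapezoidal, and trimming weights as outside their theory. Other recent analyses of targeting concern the iterative algorithm \cite{LiGan} or local roots in finite-state models \cite{Wei}. These works do not say whether the path can be continued, whether the maximizer of the likelihood over the whole path behaves well, what happens to the path when a smoothing of the weight is removed, or which restrictions on $\lambda$ are necessary.

We answer these four questions. Our main tool is a change of variables that makes the targeting equation Lipschitz even when $\lambda$ has kinks, and that exposes a conserved quantity. For the effect on the treated, for instance, targeting preserves the geometric mean of one minus the propensity score. The conservation law prevents the target population from vanishing in finite time, and leads to a necessary and sufficient condition for global existence. For the matching weight, the resulting path soft-thresholds the log-odds of treatment. We then show that the global maximizer along the path is efficient under a Sobolev condition on $\lambda$ that is dual to the norm in which the propensity score is estimated, and that no estimator works when this condition fails. In this sense, one-step TMLE covers every WATE that can be estimated at rate $\sqrt n$ from $n^{-1/4}$ nuisance rates.

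Several ingredients have precedents. Controlling a kink by a bound on the nearby probability mass is the margin argument of classification and optimal treatment regimes \cite{AT,LvdL}. Our lower bound uses the fine random partitions of \cite{RR}, in the structure-agnostic formulation of \cite{BKW,JS}. Confidence limits from least favorable families were studied in \cite{DR}. Sticking at a discontinuity of a vector field is classical \cite{Fil}, and the memory we find resembles delayed loss of stability in slow--fast systems \cite{Nei}. We are not aware of earlier versions of the conservation law, the global existence criterion, the smoothing limit, or the classification of weights.

Section~\ref{s:notation} sets up the estimand, the classes of weights, and the targeting equation. Section~\ref{s:main} states the results on global existence (Theorem~\ref{t:global}), smoothing (Theorem~\ref{t:smooth}), efficiency (Theorem~\ref{t:eff}), and necessity (Theorem~\ref{t:lower}), and applies them to the standard weights. Each theorem is proved in its own appendix.

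\section{Notation and Preliminaries}\label{s:notation}

We observe $n$ i.i.d.\ copies of $O=(X,A,Y)\in\mathcal X\times\{0,1\}^2$ with law $P^*$, where $\mathcal X=[0,1]^d$. We write $Q[f]=\int f\,dQ$, and $\|\cdot\|_{p,*}$ for the norm of $L^p(P_X^*)$.

\subsection{Statistical Model and Estimand}

A law for $O$ is described by the marginal $Q$ of $X$ and a nuisance triple $U=(q_1,q_0,e)$, where $q_a(x)=\E[Y\mid A=a,X=x]$ and $e(x)=\E[A\mid X=x]$. Let $f_U(a,y\mid x)$ be the corresponding conditional mass function, and let $U^*$ be the triple of $P^*$. For $\eta\in(0,1/2)$, let $\cU_\eta$ be the set of Borel triples with values in $[\eta,1-\eta]^3$.

A \emph{weight} is a bounded Borel function $\lambda\colon(0,1)\to[0,\infty)$ that is not almost everywhere zero. Set $\Lambda=\sup\lambda$ and
\[
\tau=q_1-q_0,\qquad \Omega(Q,U)=Q[\lambda(e)],\qquad \psi(Q,U)=\frac{Q[\lambda(e)\tau]}{\Omega(Q,U)}.
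\]
Under the usual identification conditions, $\psi(P^*)$ is the WATE. We call $(Q,U)$ \emph{admissible} if $\Omega(Q,U)>0$ and $U\in\cU_\eta$ for some $\eta$. Two admissible pairs with the same $Q$ satisfy
\begin{equation}\label{e:psidiff}
\Omega\,(\psi-\tilde\psi)=Q[\lambda(e)(\tau-\tilde\tau)]+Q[(\lambda(e)-\lambda(\tilde e))(\tilde\tau-\tilde\psi)].
\end{equation}
If $\tilde\psi$ is formed with another weight $\tilde\lambda$, the same identity holds with $\tilde\lambda(\tilde e)$ in place of $\lambda(\tilde e)$.

\subsection{Classes of Weights}

For $1<r\le\infty$, let $\cW_r$ be the set of continuous weights whose distributional second derivative lies in $L^r_{\mathrm{loc}}(0,1)$. Let $\cW_1$ be the set of continuous weights whose second derivative is locally a finite signed measure. Thus $\cW_\infty\subset\cW_r\subset\cW_1$. The smallest class consists of the weights with a locally Lipschitz derivative, and the largest of the weights that are differences of convex functions.

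A weight $\lambda\in\cW_1$ is locally Lipschitz. It has one-sided derivatives everywhere, and these agree outside a countable set of \emph{kinks}. Let $\partial\lambda(u)$ be the closed interval between the one-sided derivatives at $u$, and let $\dot\lambda(u)$ be its element of least absolute value.

\subsection{Efficient Influence Functions}

For $\lambda\in\cW_1$, define
\begin{equation}\label{e:g}
g(o;Q,U)=\lambda(e)\left[\frac ae(y-q_1)-\frac{1-a}{1-e}(y-q_0)\right]+\dot\lambda(e)(\tau-\psi)(a-e),
\end{equation}
with the nuisance functions evaluated at $x$, and set
\[
D^*=\frac g\Omega,\qquad D_\full^*=D^*+\frac{\lambda(e)(\tau-\psi)}{\Omega}.
\]
These are the EIFs in the fixed-marginal and full models \cite{LLM,WLY}. By dominated convergence, the usual derivation applies whenever $e(X)$ almost surely avoids the kinks. Under $(Q,U)$, the function $g$ has conditional mean zero given $X$, and its second moment is
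\begin{equation}\label{e:info}
\cI(Q,U)=Q\left[\lambda(e)^2\left(\frac{q_1(1-q_1)}{e}+\frac{q_0(1-q_0)}{1-e}\right)+\dot\lambda(e)^2e(1-e)(\tau-\psi)^2\right].
\end{equation}
Jensen's inequality gives $\cI\ge\eta^2\Omega^2$ for $U\in\cU_\eta$.

\begin{definition}
Fix $Q$. A family $U(t)$ of Borel triples with values in $(0,1)^3$ and with $\Omega>0$, indexed by an interval, is a \emph{universal least favorable path} if, for every $x$, the map $t\mapsto U(t)(x)$ is locally Lipschitz and for almost every $t$ satisfies
\begin{equation}\label{e:ode}
\frac{d\logit q_1}{dt}=\frac{\lambda(e)}{\Omega e},\quad
\frac{d\logit q_0}{dt}=-\frac{\lambda(e)}{\Omega(1-e)},\quad
\frac{d\logit e}{dt}=\frac{\dot\lambda(e)(\tau-\psi)}{\Omega}.
\end{equation}
\end{definition}

This is the system of \cite{LLM}. It says that $\partial_t\log f_{U(t)}=D^*(\cdot\,;Q,U(t))$.

\section{Main Results}\label{s:main}

\subsection{Notation}

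For $\lambda\in\cW_1$, let
\[
b(u)=u(1-u)\dot\lambda(u),\qquad \cZ=\{u\in(0,1):\dot\lambda(u)=0\}.
\]
At a point outside $\cZ$, both one-sided derivatives have the same strict sign, so nearby $\dot\lambda$ has that sign and is bounded away from zero. Hence $(0,1)\setminus\cZ$ is open, and $b$ has constant sign on each of its components.

We define a solution $\Phi(\cdot,u)$ of the scalar equation $dv/dz=b(v)$, $v(0)=u$, that stops on $\cZ$. For $u\in\cZ$, put $\Phi(z,u)=u$. If $u$ lies in a component $J$ of $(0,1)\setminus\cZ$, let $\Phi(\cdot,u)$ be the inverse of the strictly monotone map $v\mapsto\int_u^v dw/b(w)$ on $J$. Where necessary, extend it continuously to $\R$ by constants.

Given an admissible pair $(Q,U_0)$, we use a clock $s$ and three bounded Borel functions $W_s=(z_s,\theta_{1,s},\theta_{0,s})$ on $\mathcal X$. They determine a triple $U_s$ through
\[
e_s=\Phi(z_s,e_0),\qquad \logit q_{a,s}=\theta_{a,s}.
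\]
The \emph{lifted system}, started from $z_0=0$ and $\theta_{a,0}=\logit q_{a,0}$, is
\begin{equation}\label{e:lift}
\frac{dz_s}{ds}=\tau_s-\psi_s,\qquad
\frac{d\theta_{1,s}}{ds}=\frac{\lambda(e_s)}{e_s},\qquad
\frac{d\theta_{0,s}}{ds}=-\frac{\lambda(e_s)}{1-e_s}.
\end{equation}
The original clock is $t(s)=\int_0^s\Omega_v\,dv$. Subscripts always refer to the clock $s$, and we write $U(t)$ and $\psi(t)$ for the same objects indexed by $t$. We call $U(\cdot)$ the \emph{canonical path}.

\subsection{Assumptions}

The first assumption is an Osgood-type condition on the weight near $0$ and $1$. Call the endpoint $0$ \emph{accessible} if, for some $a\in(0,1)$,
\[
(0,a]\cap\cZ=\emptyset\qquad\text{and}\qquad\int_0^a\frac{du}{|b(u)|}<\infty.
\]
Accessibility of $1$ is defined symmetrically.

\begin{assumption}\label{a:osgood}
The weight belongs to $\cW_1$, and neither endpoint is accessible.
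\end{assumption}

This holds for every weight in $\cW_1$ with a bounded derivative. The other two assumptions are statistical and involve an exponent $p\in[2,\infty]$. We set
\[
r(p)=\frac{p}{p-2},\qquad r(2)=\infty,\qquad r(\infty)=1.
\]
The law $P^*$ may depend on $n$, while $\lambda$, $p$, and the constants $\eta$ and $B$ below may not. Our conclusions are therefore uniform over the laws considered.

\begin{assumption}\label{a:law}
We have $U^*\in\cU_\eta$ and $\Omega(P^*)\ge\eta$. If $p>2$, the random variable $e^*(X)$ has a Lebesgue density bounded by $B$.
\end{assumption}

\begin{assumption}\label{a:rate}
The initial estimators take values in $\cU_\eta$ and satisfy
\[
\|q_{1,0}-q_1^*\|_{2,*}+\|q_{0,0}-q_0^*\|_{2,*}+\|e_0-e^*\|_{p,*}=o_p(n^{-1/4}).
\]
\end{assumption}

\subsection{Results}

The first theorem is deterministic. It allows $\lambda$ to have kinks and zeros.

\begin{theorem}\label{t:global}
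Let $\lambda\in\cW_1$.
\begin{enumerate}
\item Suppose Assumption~\ref{a:osgood} holds, and let $(Q,U_0)$ be admissible with $U_0\in\cU_\eta$. Then \eqref{e:lift} has a unique solution on $\R$, and
\begin{equation}\label{e:cons}
Q\left[\int_0^{z_s}\lambda\big(\Phi(z,e_0)\big)\,dz\right]=0\qquad\text{for all }s\in\R.
\end{equation}
The canonical path is defined for all $t\in\R$ and is a universal least favorable path. The map $t\mapsto\psi(t)$ is an increasing homeomorphism of $\R$ onto $(-1,1)$, and
\begin{equation}\label{e:sweep}
\max\{1-\psi(t),\,1+\psi(-t)\}\le\frac{2\log(1/\eta)}{t},\qquad t>0.
\end{equation}
\item Suppose Assumption~\ref{a:osgood} fails. Then there is an admissible pair $(Q,U_0)$, with $Q$ supported on two points, from which no universal least favorable path exists on $[0,\infty)$.
\end{enumerate}
\end{theorem}

The bound \eqref{e:sweep} does not depend on $\lambda$ or $Q$. For $\lambda(u)=u$, the conservation law \eqref{e:cons} says that $Q[\log(1-e_s)]$ is constant. For $\lambda(u)=u(1-u)$ and $e_0$ bounded away from $1/2$, it says that $Q[\log|1-2e_s|]$ is constant.

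When $\lambda\in\cW_\infty$, the function $b$ is locally Lipschitz, so the third equation of \eqref{e:ode} forces $e_s=\Phi(z_s,e_0)$. The canonical path is then the only universal least favorable path through $U_0$, and it extends the one in \cite{LLM}. At a kink, \eqref{e:ode} need not determine when or in which direction the propensity score leaves. The next theorem shows that smoothing selects the canonical path.

We call $(\lambda_k)$ a \emph{smoothing} of $\lambda$ if each $\lambda_k$ lies in $\cW_\infty$ and satisfies Assumption~\ref{a:osgood}, $\lambda_k\to\lambda$ locally uniformly, and
\begin{equation}\label{e:graph}
\operatorname{dist}\big(\dot\lambda_k(u_k),\partial\lambda(u)\big)\to0\qquad\text{whenever }u_k\to u\in(0,1).
\end{equation}
Convolution with any nonnegative mollifier, symmetric or not, gives a smoothing. If $\lambda$ is positive and log-concave, then $\lambda\in\cW_1$, and $\cZ$ is its (possibly empty) interval of maximizers.

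\begin{theorem}\label{t:smooth}
Let $\lambda$ be positive and log-concave, and suppose Assumption~\ref{a:osgood} holds.
\begin{enumerate}
\item Let $(Q,U_0)$ be admissible, and suppose that $e_0$ avoids the endpoints of $\cZ$ almost surely under $Q$. For every smoothing $(\lambda_k)$ and every $T<\infty$, the paths $U^k$ of $\lambda_k$ through $U_0$ satisfy
\[
\sup_{|t|\le T}Q\big[|U^k(t)-U(t)|\big]\to0.
\]
\item For the matching weight $\lambda(u)=\min\{u,1-u\}$,
\begin{equation}\label{e:soft}
\logit e_s=\sgn(\logit e_0)\left(|\logit e_0|-\int_0^s(\tau_v-\psi_v)\,dv\right)_+.
\end{equation}
There are a two-point law $Q$ and two initial triples as in part~(1) whose canonical paths, after a shift of time, coincide on an interval and later separate.
\end{enumerate}
\end{theorem}

By \eqref{e:soft}, a propensity score that has reached $1/2$ is not released when $\tau-\psi$ changes sign. It stays until the integral has returned to its value at arrival, and then leaves on the side from which it came. Each smoothed path is generated by a flow on nuisance triples, but part~(2) shows that their limit is not.

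We now define the estimator. Let $n=2m$, and split the sample into two folds with empirical measures $\P_m^{(k)}$ and covariate marginals $\hat Q^{(k)}$, $k\in\{0,1\}$. Let $U^{(k)}(t)$ be the canonical path with marginal $\hat Q^{(k)}$, started from the initial estimator fitted on the other fold. Let $\hat t_k$ be any measurable choice of maximizer \emph{over all of $\R$} of
\[
L^{(k)}(t)=\P_m^{(k)}\big[\log f_{U^{(k)}(t)}\big].
\]
With $\hat U_k=U^{(k)}(\hat t_k)$, set
\[
\hat\psi_\CF=\frac12\sum_{k=0}^1\psi(\hat Q^{(k)},\hat U_k),\qquad
\hat\sigma_\CF^2=\frac12\sum_{k=0}^1\P_m^{(k)}\big[D^*_\full(\cdot\,;\hat Q^{(k)},\hat U_k)^2\big].
\]
These are defined arbitrarily if an initial pair is not admissible or a maximizer does not exist. By Theorem~\ref{t:global}, each $c\in(-1,1)$ is the value of $\psi$ at exactly one time $t_k(c)$ along the $k$th path.

\begin{theorem}\label{t:eff}
Let $p\in[2,\infty]$ and $\lambda\in\cW_{r(p)}$, and suppose Assumptions~\ref{a:osgood}--\ref{a:rate} hold. Then both maximizers exist with probability tending to one, and
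\[
\sqrt n\big(\hat\psi_\CF-\psi(P^*)\big)=\frac1{\sqrt n}\sum_{i=1}^nD^*_\full(O_i;P^*)+o_p(1).
\]
Moreover, $\hat\sigma^2_\CF-P^*[D^*_\full(\cdot\,;P^*)^2]=o_p(1)$, and $\sqrt n(\hat\psi_\CF-\psi(P^*))/\hat\sigma_\CF$ converges in distribution to $N(0,1)$. Finally, for $c_k=\psi(\hat Q^{(k)},U^*)$,
\[
2m\big\{L^{(k)}(\hat t_k)-L^{(k)}(t_k(c_k))\big\}\xrightarrow{d}\chi_1^2.
\]
\end{theorem}

The case $p=2$ already strengthens the efficiency theorem of \cite{LLM}. It replaces $C^3$ by a locally Lipschitz derivative, drops the lower bound on $\lambda$ and the requirement that $U_0$ be uniformly close to $U^*$, and treats the global maximizer. The last statement gives likelihood-ratio confidence sets inside $(-1,1)$ for the WATE conditional on the covariates of a fold.

\begin{remark}\label{r:cutoff}
Assumption~\ref{a:osgood} does not restrict the estimands covered by Theorem~\ref{t:eff}. If it fails, multiply $\lambda$ by a smooth cutoff that equals one on $[\eta/2,1-\eta/2]$ and vanishes near $0$ and $1$. The new weight lies in $\cW_{r(p)}$, satisfies Assumption~\ref{a:osgood}, and has the same estimand and EIF at $P^*$.
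\end{remark}

The last theorem shows that the condition $\lambda\in\cW_{r(p)}$ cannot be weakened by changing the estimator.

\begin{theorem}\label{t:lower}
Let $p\in[2,\infty]$, and let $\lambda$ be a weight that is not almost everywhere equal to a member of $\cW_{r(p)}$. Then there are constants $\eta,B$, a triple $U_0\in\cU_\eta$, and a sequence $\delta_n=o(n^{-1/4})$ with the following property. Let $\mathcal P_n$ be the set of laws satisfying Assumption~\ref{a:law} under which $X$ is uniform, $q_a=q_{a,0}$ for $a\in\{0,1\}$, and $\|e-e_0\|_{L^p(\mathcal X)}\le\delta_n$. For every $M<\infty$,
\[
\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{P\in\mathcal P_n}P^{\otimes n}\big(\sqrt n\,|T_n-\psi(P)|>M\big)\ge\frac12,
\]
where the infimum is over all estimators.
\end{theorem}

Here $U_0$, regarded as an initial estimator, satisfies Assumption~\ref{a:rate} along every sequence of laws in $\mathcal P_n$. Theorems~\ref{t:eff} and~\ref{t:lower} therefore give a dichotomy for each $p$, up to changing $\lambda$ on a null set. Either one-step TMLE is efficient under Assumptions~\ref{a:law} and~\ref{a:rate}, or these assumptions do not guarantee $\sqrt n$-consistency of any estimator.

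\subsection{Standard Weights}

Table~\ref{tab} applies the theorems. For the beta weights with $\nu_1>1$, we have $b(u)\asymp u^{\nu_1-1}$ near $0$, so $0$ is accessible exactly when $\nu_1<2$. In particular, the path for $\sqrt{u(1-u)}$ can explode, although this weight satisfies the hypotheses of \cite{LLM}. For the entropy weight, $b(u)\sim u\log(1/u)$ and the integral diverges. The family $1-|2u-1|^\nu$ interpolates between the matching and overlap weights, and lies in $\cW_r$ exactly when $r(2-\nu)<1$.

\begin{table}[ht]
\caption{Global existence of the path, and the exponents $p$ for which an $L^p$ propensity rate of $o_p(n^{-1/4})$ suffices.}\label{tab}
\small
\begin{tabular}{lll}
\hline
Weight $\lambda(u)$ & Path always global? & Exponents\\
\hline
$1$, $u$, $1-u$, $u(1-u)$ & Yes & $p\ge2$\\
$-u\log u-(1-u)\log(1-u)$ & Yes & $p\ge2$\\
$u^{\nu_1-1}(1-u)^{\nu_2-1}$, $\nu_1,\nu_2\ge1$ & Iff $\nu_1,\nu_2\notin(1,2)$ & $p\ge2$\\
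$1-|2u-1|^\nu$, $1<\nu<2$ & Yes & $p>2/(\nu-1)$\\
$\min\{u,1-u\}$ & Yes & $p=\infty$\\
$\min\{1,Ku,K(1-u)\}$, $K>2$ & Yes & $p=\infty$\\
$\mathbf 1\{\alpha\le u\le1-\alpha\}$, $0<\alpha<1/2$ & Not defined & None\\
\hline
\end{tabular}
\end{table}

The case $p=\infty$ is attainable. Under their design and H\"older conditions with smoothness $\beta>d/2$, the truncated spline estimators of \cite[Section~3.4 and Appendix~E]{LLM} converge uniformly at rate $(\log n/n)^{\beta/(2\beta+d)}=o(n^{-1/4})$, by a theorem of \cite{CC}. If $e^*(X)$ also has a bounded density, the same splines therefore give an efficient one-step TMLE for the matching and trapezoidal weights, with no smoothing parameter.

Two limitations should be noted. We make no efficiency claim when $e^*(X)$ has an atom at a kink, where $\psi$ is in general not pathwise differentiable. Also, Theorem~\ref{t:lower} concerns what follows from nuisance rates alone, and does not exclude estimators that exploit further structure in $e^*$.

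\appendix

\section{Proof of Theorem~\ref{t:global}}

We first record the properties of $\Phi$. We then use the conservation law to bound $\Omega_s$ from below, which gives global existence in both clocks.

\begin{lemma}\label{l:Phi}
Suppose Assumption~\ref{a:osgood} holds.
\begin{enumerate}
\item For all $\eta$ and $R$, there is $\eta'>0$ such that $\Phi$ maps $[-R,R]\times[\eta,1-\eta]$ into $[\eta',1-\eta']$. On this set, $\Phi$ is Borel and is Lipschitz in $z$ uniformly in $u$.
\item The map $z\mapsto\lambda(\Phi(z,u))$ is nondecreasing.
\item If $s\mapsto z_s\in\R$ is $C^1$ and $v_s=\Phi(z_s,u)$, then for all but countably many $s$,
\[
v_s'=b(v_s)z_s',\qquad \partial_s\lambda(v_s)=\dot\lambda(v_s)b(v_s)z_s'.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
If $\cZ$ meets $(0,\eta]$, a point of the intersection is a lower barrier for $\Phi$. Otherwise $\int_0^\eta du/|b|=\infty$, and any $\eta'$ with $\int_{\eta'}^\eta du/|b|>R$ is a lower bound. The upper bound is symmetric. The Lipschitz constant is at most the supremum of $|b|$ over $[\eta',1-\eta']$. Measurability holds because $\Phi$ is continuous on $\R\times\cZ$ and on $\R\times J$ for each of the countably many components $J$.

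Outside a countable set $N$ of values of $z$, namely the stopping times and the times at which a kink in $J$ is crossed, we have $\partial_z\Phi=b(\Phi)$ and $\partial_z\lambda(\Phi)=\dot\lambda(\Phi)b(\Phi)\ge0$. This proves (2), and proves (3) when $z_s\notin N$. When $z_s'=0$, both derivatives in (3) vanish by the Lipschitz property. For each element of $N$, the times at which $z_s$ equals that element and $z_s'\ne0$ are isolated, and hence countable.
\end{proof}

\begin{lemma}\label{l:path}
Suppose Assumption~\ref{a:osgood} holds, $U_0\in\cU_\eta$, and $\Omega_0\ge\omega>0$. Then \eqref{e:lift} has a unique solution on $\R$, and it satisfies \eqref{e:cons}. There is $\kappa=\kappa(\lambda,\eta,\omega)>0$ such that
\begin{equation}\label{e:Omega}
\Omega_s\ge\frac{\kappa}{1+2|s|},\qquad |t(s)|\ge\frac\kappa2\log(1+2|s|).
\end{equation}
For each $S$, there are $\eta',c,C>0$, depending only on $(\lambda,\eta,\omega,S)$, such that on $[-S,S]$ we have $U_s\in\cU_{\eta'}$, $\|U_s-U_v\|_\infty\le C|s-v|$, and
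\begin{equation}\label{e:psiprime}
\psi_s'=\frac{\cI(Q,U_s)}{\Omega_s}\ge c\qquad\text{for almost every }s.
\end{equation}
\end{lemma}

\begin{proof}
We work in the Banach space of bounded Borel maps $\mathcal X\to\R^3$. By Lemma~\ref{l:Phi}(1) and \eqref{e:psidiff}, the right side of \eqref{e:lift} is bounded and Lipschitz on each set $\{\|W\|_\infty\le R,\ \Omega\ge\eps\}$. Hence there is a unique maximal solution in the open set $\{\Omega>0\}$, and it can be continued as long as it stays in one of these sets. Since $|\tau-\psi|\le2$, we have $|z_s|\le2|s|$. On bounded intervals, $e_s$ therefore stays in a compact subset of $(0,1)$, and the $\theta_{a,s}$ stay bounded. It remains to bound $\Omega_s$ from below.

For each $x$, let
\[
H_x(z)=\int_0^z\lambda\big(\Phi(v,e_0(x))\big)\,dv.
\]
This function is $C^1$, nondecreasing, and convex by Lemma~\ref{l:Phi}(2). Also $H_x'(z_s(x))=\lambda(e_s(x))$. By the definition of $\psi_s$,
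\[
\frac d{ds}Q[H(z_s)]=Q[\lambda(e_s)(\tau_s-\psi_s)]=0,
\]
which proves \eqref{e:cons}. Convexity gives
\[
H(z_s)-H(-1)\le\lambda(e_s)(z_s+1)\le\lambda(e_s)(1+2|s|).
\]
Integrating against $Q$ and using \eqref{e:cons}, we obtain
\[
(1+2|s|)\,\Omega_s\ge-Q[H(-1)]=\int_{-1}^0Q\big[\lambda(\Phi(v,e_0))\big]\,dv.
\]
Let $C_0\ge\Lambda$ be a Lipschitz constant for $\lambda(\Phi(\cdot,u))$ on $[-1,0]$, valid for all $u\in[\eta,1-\eta]$. The last integrand is at least $(\omega-C_0|v|)_+$, so we may take $\kappa=\omega^2/(2C_0)$. This proves \eqref{e:Omega} and global existence, and the bounds on $U_s$ follow from the first paragraph.

Finally, $\psi_s$ is locally Lipschitz. By Fubini's theorem, for almost every $s$,
\[
\Omega_s\psi_s'=Q[\lambda(e_s)\,\partial_s\tau_s]+Q[(\tau_s-\psi_s)\,\partial_s\lambda(e_s)].
\]
By Lemma~\ref{l:Phi}(3), the right side is \eqref{e:info}. It is at least $(\eta'\Omega_s)^2$, which gives \eqref{e:psiprime}.
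\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:global}]
(1) By \eqref{e:Omega}, the map $s\mapsto t(s)$ is a $C^1$ diffeomorphism of $\R$. Lemma~\ref{l:Phi}(3) then turns \eqref{e:lift} into \eqref{e:ode}. The function $\psi(t)$ is continuous and strictly increasing by \eqref{e:psiprime}. Moreover,
\[
\frac d{ds}\log\big(q_{1,s}(1-q_{0,s})\big)=\lambda(e_s)\left(\frac{1-q_{1,s}}{e_s}+\frac{q_{0,s}}{1-e_s}\right)\ge\lambda(e_s)(1-\tau_s).
\]
The logarithm starts at or above $2\log\eta$ and is always negative. Integrating in $x$ and $s$, and using $dt=\Omega_s\,ds$, gives
\[
t\,(1-\psi(t))\le\int_0^t(1-\psi(v))\,dv\le2\log(1/\eta).
\]
The same argument with $\log((1-q_1)q_0)$ applies in negative time. This proves \eqref{e:sweep}, and hence that the range of $\psi$ is $(-1,1)$.

(2) The substitution $(q_1,q_0,e)\mapsto(1-q_0,1-q_1,1-e)$, together with reflection of $\lambda$, preserves \eqref{e:ode}. We may therefore assume that $0$ is accessible. Choose $a\le1/2$ as in the definition, small enough that the strictly monotone function $\lambda$ is positive on $(0,a]$. Put
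\[
G(v)=\int_0^v\frac{du}{|b(u)|},\qquad s_1=\min\left\{\frac{G(a)}4,\frac1{2\Lambda}\right\},\qquad c=\frac{\lambda(a)}{8\Lambda},
\]
and choose $\eps>0$ with $G(\eps)<cs_1$. Let $Q$ be uniform on $\{x_1,x_2\}$ and let $e_0=\eps$. Take $(q_{1,0},q_{0,0})$ to be $(1/2,3/4)$ at $x_1$ and $(7/8,1/8)$ elsewhere.

Suppose a universal least favorable path exists on $[0,\infty)$. The clock $s=\int_0^tdv/\Omega(v)\ge t/\Lambda$ then ranges over $[0,\infty)$. While $e_s(x_j)\le a$, we have almost everywhere
\[
\partial_sG(e_s(x_j))=\sgn(\dot\lambda)\,(\tau_s(x_j)-\psi_s).
\]
The right side is at most $2$ in absolute value, so both propensity scores stay below $a$ on $[0,s_1]$. On this interval, $\logit q_{0,s}(x_1)\ge\log3-2\Lambda s>0$, so $\tau_s(x_1)\le1/2$. Also $\tau_s(x_2)\ge3/4$, since $\tau_s$ is nondecreasing in $s$.

If $\lambda$ increases on $(0,a]$, then $e_s(x_1)\le\eps\le e_s(x_2)$. The point $x_2$ thus carries at least half the weight, and $\psi_s-\tau_s(x_1)\ge1/8\ge c$. If $\lambda$ decreases, then $x_1$ carries at least a fraction $\lambda(a)/(2\Lambda)$ of the weight, and $\tau_s(x_2)-\psi_s\ge c$. In either case one of the positive quantities $G(e_s(x_j))$ decreases at rate at least $c$ throughout $[0,s_1]$. This contradicts $G(\eps)<cs_1$.
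\end{proof}

\section{Proof of Theorem~\ref{t:smooth}}

In the lifted variables, the derivative of the weight enters only through $\Phi$. The main step is therefore one-dimensional. Let $b_k$ and $\Phi_k$ be the objects associated with $\lambda_k$.

\begin{lemma}\label{l:Phik}
Under the hypotheses of Theorem~\ref{t:smooth}, the constant $\eta'$ in Lemma~\ref{l:Phi}(1) can be chosen to work for all $\Phi_k$ with $k$ large. If $u$ is not an endpoint of $\cZ$, then $\Phi_k(\cdot,u)\to\Phi(\cdot,u)$ locally uniformly.
\end{lemma}

\begin{proof}
By \eqref{e:graph}, the $b_k$ are locally uniformly bounded and converge to $b$ almost everywhere. Since $\cZ$ is an interval, Assumption~\ref{a:osgood} gives $\int_0^\eta du/|b|=\infty$, with the convention $1/0=\infty$. Choose $\eta'$ with $\int_{\eta'}^\eta du/|b|>R$. By Fatou's lemma the same inequality holds for $b_k$ when $k$ is large, so $\Phi_k$ cannot cross $[\eta',\eta]$ in time $R$. The other endpoint is treated in the same way.

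The functions $\Phi_k(\cdot,u)$ are thus uniformly Lipschitz on $[-R,R]$. Let $y$ be a subsequential limit. Applying \eqref{e:graph} to difference quotients shows that $y'\in y(1-y)\,\partial\lambda(y)$ wherever $y$ is differentiable. There are countably many kinks, so $y'=0$ at almost every time at which $y$ is at a kink. It follows that $y$ spends zero time at kinks outside $\cZ$, and that $y'=b(y)$ almost everywhere. In particular, $\lambda(y)$ is nondecreasing.

If $u$ is interior to $\cZ$, then $y$ is constant. If $u\notin\cZ$, separation of variables gives $y=\Phi(\cdot,u)$ as long as $y$ avoids $\cZ$. Since $\cZ$ is the set of maximizers of $\lambda$ and $\lambda(y)$ is nondecreasing, $y$ cannot meet $\cZ$ at a negative time, and cannot leave $\cZ$ after meeting it at a positive time. From then on $y'=0$ almost everywhere. Hence $y=\Phi(\cdot,u)$ in every case.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:smooth}]
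(1) For large $k$, the pair $(Q,U_0)$ is admissible for $\lambda_k$. Choose $S$ with $|t(\pm S)|>T$, take $\eta'$ from Lemma~\ref{l:Phik} with $R=2S$, and put
\[
\eps_k=Q\Big[\sup_{|z|\le2S}|\Phi_k(z,e_0)-\Phi(z,e_0)|\Big]+\sup_{[\eta',1-\eta']}|\lambda_k-\lambda|.
\]
Then $\eps_k\to0$ by dominated convergence. Let $d_k(s)=Q[|W_s^k-W_s|]$. For $|s|\le S$, Lemma~\ref{l:Phi}(1) gives
\[
Q\big[|U_s^k-U_s|\big]+Q\big[|\lambda_k(e_s^k)-\lambda(e_s)|\big]\le C(d_k(s)+\eps_k).
\]
By \eqref{e:psidiff} and \eqref{e:Omega}, the same bound holds for $|\psi_s^k-\psi_s|$. Subtracting the two lifted systems yields $d_k(s)\le C|\int_0^s(d_k(v)+\eps_k)\,dv|$. Gr\"onwall's inequality now shows that $d_k\to0$ uniformly on $[-S,S]$. The clocks $t(s)$ also converge uniformly there, so their inverses converge uniformly on $[-T,T]$. Since $U_s$ is Lipschitz in $s$, the claim follows.

(2) For the matching weight, $|\logit\Phi|$ decreases at unit speed until it reaches zero. This gives \eqref{e:soft}.

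Let $Q$ be uniform on $\{x_1,x_2\}$. For a sign $\varsigma\in\{\pm1\}$ and $h\ge0$, solve the equations \eqref{e:lift} near $s=0$ with
\[
\logit e_s(x_1)=\varsigma\,(-z_s(x_1))_+,\qquad e_s(x_2)=\Phi(z_s(x_2),1/4).
\]
At $s=0$, take $z=h$ and $q_1=q_0=1/10$ at $x_1$, and take $z=0$ and $q_1=q_0=1/2$ at $x_2$. This is a locally Lipschitz system. By \eqref{e:soft}, its solution is the canonical path started from its own value at any time when neither propensity score equals $1/2$.

For $h=0$, the difference $\tau_s(x_1)-\tau_s(x_2)$ vanishes at $s=0$ and has derivative $9/50-1/3<0$ there. The derivative of $z_s(x_1)$ is a positive multiple of this difference, so $z_s(x_1)$ has a strict local maximum, equal to zero, at $s=0$. Fix a small $s_0\in(0,1/2)$ such that $z_{\pm s_0}(x_1)<0$ for both signs $\varsigma$. By continuous dependence, this remains true for some $h>0$. Also $e_s(x_2)<1/2$ on $[-s_0,s_0]$, because $2s_0<\log3$.

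For this $h$, the two solutions agree on the interval around $0$ on which $z_s(x_1)>0$, since $\varsigma$ does not enter the equations there. At times $-s_0$ and $s_0$, the difference $e_s(x_1)-1/2$ has sign $\varsigma$. The two triples at time $-s_0$ are the required initial conditions.
\end{proof}

\section{Proof of Theorem~\ref{t:eff}}

Fix a fold and suppress its index. Write $\P_m$ and $Q_m$ for its empirical measures, and let $\cG$ be generated by its covariates and the other fold. Put $\bar P[f]=\E[\P_m[f]\mid\cG]$ and
\[
\psi^\circ=\psi(Q_m,U^*),\qquad\Omega^\circ=\Omega(Q_m,U^*),\qquad\cI^\circ=\cI(Q_m,U^*).
\]
With $\|\cdot\|_{p,m}$ denoting the norm of $L^p(Q_m)$, define
\[
\delta=m^{-1/2}+\|q_{1,0}-q_1^*\|_{2,m}+\|q_{0,0}-q_0^*\|_{2,m}+\|e_0-e^*\|_{p,m}.
\]
Then $\delta=o_p(m^{-1/4})$. For finite exponents this follows from Markov's inequality conditional on the other fold, and for $p=\infty$ the empirical norm is almost surely at most the population norm. Since $\Omega^\circ-\Omega(P^*)=O_p(m^{-1/2})$ and $|\Omega_0-\Omega^\circ|\le C\delta$, the $\cG$-measurable event $\{\min(\Omega_0,\Omega^\circ)\ge\eta/2\}$ has probability tending to one. We work on this event, where the constants of Lemma~\ref{l:path} are deterministic.

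We use the clock $s$, and set $L(s)=\P_m[\log f_{U_s}]$, $g_s=g(\cdot\,;Q_m,U_s)$, and $g^\circ=g(\cdot\,;Q_m,U^*)$. The path is $\cG$-measurable, and $L$ is locally Lipschitz with $L'(s)=\P_m[g_s]$ almost everywhere. Because this score may jump, we expand $L$ itself, after showing that its maximizers are near zero.

\subsection{Localization and Remainder Estimates}

\begin{lemma}\label{l:confine}
There is a constant $S$ such that, with probability tending to one, $L$ attains its maximum over $\R$ and all its maximizers lie in $(-S,S)$.
\end{lemma}

\begin{proof}
We have $L(0)\ge2\log\eta$. Since $q_{1,s}$ is nondecreasing in $s$,
\[
\sup_{s\ge S}L(s)\le\P_m\big[A(1-Y)\log(1-q_{1,S})\big].
\]
The conditional mean of the right side is at most
\[
\eta^2Q_m[\log(1-q_{1,S})]\le-\eta^2Q_m[\theta_{1,S}]\le-\eta^2\big(t(S)+\log\eta\big),
\]
where we used $\partial_sQ_m[\theta_{1,s}]\ge\Omega_s$. By \eqref{e:Omega}, a deterministic $S$ makes this smaller than $2\log\eta-1$. For this $S$ the summands are bounded, so Chebyshev's inequality gives $\sup_{s\ge S}L(s)<L(0)$ with probability tending to one. For $s\le-S$, use $AY\log q_{1,-S}$ in the same way.
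\end{proof}

Fix this $S$. Below, every factor $O_p(1)$ or $o_p(1)$ is uniform in $s$ over the stated range. Define
\[
\rho_s=\lambda(e^*)-\lambda(e_s)-\dot\lambda(e_s)(e^*-e_s).
\]
The next lemma is the only place where the exponent $r(p)$ and the density bound are used.

\begin{lemma}\label{l:rem}
For $|s|\le S$,
\begin{align}
\|U_s-U^*\|_{2,m}+|\psi_s-\psi^\circ|&\le C(\delta+|s|),\label{e:r0}\\
Q_m\big[|\dot\lambda(e_s)-\dot\lambda(e^*)|\big]&\le O_p(1)(\delta+|s|),\label{e:r1}\\
Q_m\big[|\rho_s|\big]&\le O_p(1)(\delta+|s|)^2.\label{e:r2}
\end{align}
\end{lemma}

\begin{proof}
Lemma~\ref{l:path} and \eqref{e:psidiff} give \eqref{e:r0}. They also show that $\Delta_s=|e_s-e^*|$ satisfies $\|\Delta_s\|_{p,m}\le C(\delta+|s|)$. Let $\mu$ be the restriction of the total variation measure $|\lambda''|$ to a fixed compact subinterval of $(0,1)$ containing all values of $e_s$ and $e^*$. Put $\mu_s=\mu([e^*-\Delta_s,e^*+\Delta_s])$. The oscillation of $\dot\lambda$ on the closed interval between $e_s$ and $e^*$ is at most $\mu_s$, so
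\[
|\dot\lambda(e_s)-\dot\lambda(e^*)|\le\mu_s,\qquad|\rho_s|\le\Delta_s\mu_s.
\]

Suppose first that $p<\infty$, so that $r=r(p)>1$. Let
\[
\mathsf M(u)=\sup_{h>0}\frac{\mu([u-h,u+h])}{2h}.
\]
Since $\mu$ has a density in $L^r$, the Hardy--Littlewood maximal theorem gives $\mathsf M\in L^r(\R)$. Hence $\|\mathsf M(e^*)\|_{r,m}=O_p(1)$. For $r<\infty$ this follows from the density bound and Markov's inequality, and for $r=\infty$ the function $\mathsf M$ is bounded everywhere. Now $\mu_s\le2\Delta_s\mathsf M(e^*)$ and $2/p+1/r=1$, so H\"older's inequality gives
\[
Q_m[\mu_s]\le2\|\Delta_s\|_{p,m}\|\mathsf M(e^*)\|_{r,m},\qquad
Q_m[\Delta_s\mu_s]\le2\|\Delta_s\|_{p,m}^2\|\mathsf M(e^*)\|_{r,m}.
\]

Suppose next that $p=\infty$, and put $h=C(\delta+|s|)\ge\|\Delta_s\|_{\infty,m}$. Let $F$ and $F_m$ be the true and empirical distribution functions of $e^*(X)$. By Fubini's theorem,
\[
Q_m[\mu_s]\le\int Q_m(|e^*-u|\le h)\,\mu(du)\le\mu(\R)\big(2Bh+2\|F_m-F\|_\infty\big).
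\]
The Dvoretzky--Kiefer--Wolfowitz inequality gives $\|F_m-F\|_\infty=O_p(m^{-1/2})$, and $\delta\ge m^{-1/2}$. Thus $Q_m[\mu_s]\le O_p(1)h$ and $Q_m[\Delta_s\mu_s]\le O_p(1)h^2$.
\end{proof}

By Theorem~\ref{t:global}, there is a unique $s^\circ$ with $\psi_{s^\circ}=\psi^\circ$, and it is $\cG$-measurable. By \eqref{e:r0} at $s=0$ and \eqref{e:psiprime}, we have $|s^\circ|\le C\delta$ with probability tending to one. Let $\hat s$ be the chosen maximizer of $L$.

\begin{lemma}\label{l:consistent}
We have $\hat s=o_p(1)$.
\end{lemma}

\begin{proof}
Let $\bar L(s)=\E[L(s)\mid\cG]$. Since the $g_s$ are uniformly bounded,
\[
\sup_{|s|\le S}|L(s)-\bar L(s)|\le|L(0)-\bar L(0)|+\int_{-S}^S\big|(\P_m-\bar P)[g_s]\big|\,ds=O_p(m^{-1/2}),
\]
as one sees by taking conditional expectations. Up to a term not depending on $s$, the function $-\bar L(s)$ is the $Q_m$-average $K(s)$ of the Kullback--Leibler divergences of $f_{U_s}$ from the true conditional law. All nuisance values lie in a fixed compact subset of $(0,1)$, so $K(s)$ is bounded above and below by constant multiples of $\|U_s-U^*\|_{2,m}^2$. By \eqref{e:psidiff} and \eqref{e:psiprime},
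\[
K(s)\ge c(\psi_s-\psi^\circ)^2\ge c'(s-s^\circ)^2.
\]
The inequality $L(\hat s)\ge L(0)$ now gives $c'(\hat s-s^\circ)^2\le C\delta^2+O_p(m^{-1/2})$.
\end{proof}

\subsection{Quadratic Expansion and Conclusion}

Choose a deterministic sequence $\eps_m\to0$, with $\eps_m\ge m^{-1/4}$, such that $|\hat s|,|s^\circ|\le\eps_m$ with probability tending to one. Let $Z_m=\sqrt m\,\P_m[g^\circ]$. Given $\cG$, this is a normalized sum of independent, bounded, centered variables, with variance $\cI^\circ\ge\eta^4/4$. Hence $Z_m/\sqrt{\cI^\circ}$ converges in distribution to $N(0,1)$.

\begin{lemma}\label{l:lan}
For $|s|\le\eps_m$ and $h=\sqrt m(s-s^\circ)$,
\begin{align}
\sqrt m\,\Omega^\circ(\psi_s-\psi^\circ)&=(\cI^\circ+o_p(1))\,h,\label{e:lin}\\
m\{L(s)-L(s^\circ)\}&=hZ_m-\tfrac12\cI^\circ h^2+o_p(1)(1+h^2).\label{e:lan}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{e:r0}, \eqref{e:r1}, and the boundedness of all terms in \eqref{e:g} and \eqref{e:info}, we have $\Omega_s=\Omega^\circ+o_p(1)$, $\cI(Q_m,U_s)=\cI^\circ+o_p(1)$, and
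\[
V_m:=\sup_{|s|\le\eps_m}\bar P[(g_s-g^\circ)^2]=o_p(1).
\]
Integrating \eqref{e:psiprime} from $s^\circ$ to $s$ proves \eqref{e:lin}.

Taking the conditional mean of \eqref{e:g} and using $Q_m[\lambda(e_s)(\tau_s-\psi_s)]=0$ gives $\bar P[g_s]=\Omega^\circ(\psi^\circ-\psi_s)+R_s$, where
\begin{align*}
R_s={}&Q_m\left[\lambda(e_s)(e^*-e_s)\left(\frac{q_1^*-q_{1,s}}{e_s}+\frac{q_0^*-q_{0,s}}{1-e_s}\right)\right]\\
&+Q_m\big[(\lambda(e_s)-\lambda(e^*))(\tau^*-\tau_s)\big]-Q_m\big[\rho_s(\tau_s-\psi_s)\big].
\end{align*}
With $\xi_s=(\P_m-\bar P)[g_s-g^\circ]$, we therefore have
\[
L(s)-L(s^\circ)=\int_{s^\circ}^s\left\{\frac{Z_m}{\sqrt m}+\Omega^\circ(\psi^\circ-\psi_v)+R_v+\xi_v\right\}dv.
\]
By \eqref{e:lin}, the first two terms produce the quadratic in \eqref{e:lan}, with error $o_p(1)h^2$ after multiplication by $m$. By \eqref{e:r0}, \eqref{e:r2}, and $|s^\circ|\le C\delta$, we have $|R_v|\le O_p(1)\{\delta^2+(v-s^\circ)^2\}$. Consequently,
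\[
m\left|\int_{s^\circ}^sR_v\,dv\right|\le O_p(1)\big(\sqrt m\,\delta^2|h|+\eps_mh^2\big)=o_p(1)(1+h^2).
\]
For the last term,
\[
m\left|\int_{s^\circ}^s\xi_v\,dv\right|\le(1+h^2)\int_{-\eps_m}^{\eps_m}\frac{m|\xi_v|}{1+m(v-s^\circ)^2}\,dv.
\]
The integral on the right does not depend on $s$. Since $\E[|\xi_v|\mid\cG]\le\sqrt{V_m/m}$, its conditional expectation is at most $\pi\sqrt{V_m}$. It is therefore $o_p(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:eff}]
Existence was shown in Lemma~\ref{l:confine}. Let $\hat h=\sqrt m(\hat s-s^\circ)$ and $h^\circ=Z_m/\cI^\circ=O_p(1)$. With probability tending to one, $s^\circ+h^\circ/\sqrt m$ lies in $[-\eps_m,\eps_m]$. Comparing \eqref{e:lan} at $\hat h$ and at $h^\circ$ gives
\[
\tfrac12\cI^\circ(\hat h-h^\circ)^2\le o_p(1)\big(1+\hat h^2+(h^\circ)^2\big),
\]
so $\hat h=h^\circ+o_p(1)$. Substituting in \eqref{e:lan} gives $2m\{L(\hat s)-L(s^\circ)\}=Z_m^2/\cI^\circ+o_p(1)$, which proves the $\chi_1^2$ limit. Substituting in \eqref{e:lin} gives
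\[
\psi_{\hat s}-\psi(P^*)=\frac{\P_m[g^\circ]+Q_m[\lambda(e^*)(\tau^*-\psi(P^*))]}{\Omega^\circ}+o_p(m^{-1/2}),
\]
because the second term in the numerator equals $\Omega^\circ(\psi^\circ-\psi(P^*))$. Both terms in the numerator are $O_p(m^{-1/2})$, as is $\Omega^\circ-\Omega(P^*)$. Further,
\[
\P_m[g^\circ-g(\cdot\,;P^*)]=(\psi(P^*)-\psi^\circ)\,\P_m[\dot\lambda(e^*)(A-e^*)]=O_p(m^{-1}).
\]
Hence $\psi_{\hat s}-\psi(P^*)=\P_m[D_\full^*(\cdot\,;P^*)]+o_p(m^{-1/2})$. Averaging over the folds proves asymptotic linearity.

The functions $D^*_\full(\cdot\,;Q_m,U_{\hat s})$ and $D^*_\full(\cdot\,;P^*)$ are uniformly bounded. By \eqref{e:r0} and \eqref{e:r1} at $s=\hat s$, their difference is $o_p(1)$ in $L^1(\P_m)$. Together with Chebyshev's inequality, this proves consistency of $\hat\sigma_\CF^2$. Finally, $P^*[D^*_\full(\cdot\,;P^*)^2]\ge\eta^2$ by \eqref{e:info}, so the Lindeberg central limit theorem gives the normal limit.
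\end{proof}

\section{Proof of Theorem~\ref{t:lower}}

We show that a weight outside $\cW_{r(p)}$ has large second differences, and then hide these differences in perturbations of the propensity score that the data cannot detect.

There is a compact interval $K\subset(0,1)$ on whose interior $\lambda''$ is not in $L^{r(p)}$, or is not a finite measure if $p=\infty$. Enlarging $K$, we may assume that $\int_K\lambda>0$. Norms on $K$ refer to the uniform probability measure. For a positive step function $\gamma$ on $K$ and small $\delta>0$, put
\[
\Gamma_{\delta,\gamma}(u)=\lambda(u+\delta\gamma(u))+\lambda(u-\delta\gamma(u))-2\lambda(u).
\]

\begin{lemma}\label{l:dual}
For every $C<\infty$, there is a positive step function $\gamma$ with $\|\gamma\|_p\le1$ such that
\[
\liminf_{\delta\downarrow0}\ \delta^{-2}\int_K|\Gamma_{\delta,\gamma}|\,du>C.
\]
\end{lemma}

\begin{proof}
For an open interval $J\subset K$, let $\mu(J)\in[0,\infty]$ be the supremum of $\langle\lambda'',\varphi\rangle$ over $\varphi\in C_c^\infty(J)$ with $|\varphi|\le1$. If $\gamma=\gamma_j$ on the open interval $J_j$, then $\delta^{-2}\Gamma_{\delta,\gamma}\to\gamma_j^2\lambda''$ in distributions on $J_j$. The limit inferior in the statement is therefore at least $\sum_j\gamma_j^2\mu(J_j)$.

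If $\mu(\operatorname{int}K)=\infty$, take $\gamma=1$. Otherwise $\lambda''$ is a finite measure on $\operatorname{int}K$ with total variation $\mu$, and $p<\infty$. If the lemma failed, homogeneity would give $\int\gamma^2\,d\mu\le C\|\gamma^2\|_{p/2}$ for every positive step function whose jumps avoid the atoms of $\mu$. By uniform approximation, $\int|\varphi|\,d\mu\le C\|\varphi\|_{p/2}$ for every continuous $\varphi$ on $K$. The dual of $L^{p/2}$ is $L^{r(p)}$, so $\lambda''\in L^{r(p)}(\operatorname{int}K)$. This contradicts the choice of $K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Let $X$ be uniform. Using its binary digits, choose Borel functions $u,\varsigma,w$ of $X$ that are independent and uniform on $K$, $\{\pm1\}$, and $[0,1]$, respectively. Define
\[
e_0=u,\qquad q_{1,0}=\frac12+\frac\varsigma4,\qquad q_{0,0}=\frac12-\frac\varsigma4.
\]
The corresponding law $P_0$ has $\tau=\varsigma/2$ and $\psi(P_0)=0$.

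Given $\gamma$ and $\delta$, let $E\subset K$ be whichever of $\{\Gamma_{\delta,\gamma}>0\}$ and $\{\Gamma_{\delta,\gamma}<0\}$ carries at least half of $\int_K|\Gamma_{\delta,\gamma}|$. Divide $[0,1]$ into $N=n^3$ equal cells. For $\zeta\in\{\pm1\}^N$, let $\chi_\zeta$ equal $\zeta_i$ on the left half of the $i$th cell and $-\zeta_i$ on its right half. Let $P_\zeta$ be obtained from $P_0$ by changing the propensity score to
\[
e_\zeta=u+\delta\,\gamma(u)\,\mathbf 1\{u\in E,\ \varsigma=1\}\,\chi_\zeta(w).
\]

We check the hypotheses on these laws. Clearly $\|e_\zeta-e_0\|_{L^p(\mathcal X)}\le\delta\|\gamma\|_p$. The event $\{\varsigma=-1\}$ is unperturbed, so $\Omega(P_\zeta)\ge(2|K|)^{-1}\int_K\lambda$. Suppose that $2\delta\|\gamma\|_\infty$ is smaller than both the shortest step of $\gamma$ and the distance from $K$ to $\{0,1\}$. Then $e_\zeta$ stays in a fixed compact subset of $(0,1)$. Each of its values arises from at most two steps of $\gamma$, and hence from at most five shifts of $u$, so its density is at most $5/|K|$. Thus $P_0$ and all the $P_\zeta$ satisfy Assumption~\ref{a:law} with constants depending only on $K$ and $\lambda$.

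The joint law of $(e_\zeta,\varsigma)$ does not depend on $\zeta$, so $\psi(P_\zeta)$ has a common value $\psi_1$. Its numerator is $(8|K|)^{-1}\int_E\Gamma_{\delta,\gamma}$, and its denominator is at most $\Lambda$. Therefore
\begin{equation}\label{e:sep}
|\psi_1|\ge\frac1{16\Lambda|K|}\int_K|\Gamma_{\delta,\gamma}|\,du.
\end{equation}

For each integer $j\ge1$, take $\gamma^{(j)}$ from Lemma~\ref{l:dual} with $C=j^3$. Choose a strictly increasing sequence $n_j$ such that, for all $n\ge n_j$, the value $\delta=n^{-1/4}/j$ meets the smallness condition above and satisfies $\int_K|\Gamma_{\delta,\gamma^{(j)}}|\ge j^3\delta^2$. For $n_j\le n<n_{j+1}$, use $\gamma^{(j)}$ and $\delta_n=n^{-1/4}/j$. Then $\delta_n=o(n^{-1/4})$, all the laws constructed lie in $\mathcal P_n$, and $\sqrt n\,|\psi_1|\to\infty$ by \eqref{e:sep}.

Now draw $\zeta$ uniformly. With probability at least $1-n^2/N=1-1/n$, the values $w(X_1),\dots,w(X_n)$ fall in distinct cells. Given such covariates, the signs $\chi_\zeta(w(X_i))$ are independent and symmetric. The treatments are then independent with means $e_0(X_i)$, and the conditional law of the outcomes is unchanged. Hence the mixture of the $P_\zeta^{\otimes n}$ is within $1/n$ of $P_0^{\otimes n}$ in total variation.

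For large $n$, the events $\{\sqrt n|T_n|\le M\}$ and $\{\sqrt n|T_n-\psi_1|\le M\}$ are disjoint. The error probability of $T_n$ under $P_0$ and its average error probability under the $P_\zeta$ therefore sum to at least $1-1/n$. This proves the theorem.
\end{proof}

\end{document}
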